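# Convergence of the ε-NGG process via a pathwise coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Argiento, Bianchini and Guglielmi for the ε-NGG process. The theorem states that this finite random probability measure tends in distribution to the normalized generalized gamma (NGG) process as ε → 0, and to a random point mass as ε → +∞. We build all the processes from one Poisson process, one extra location and one uniform variable, so that both limits hold almost surely in total variation. The argument uses only elementary properties of Poisson processes. It applies to any homogeneous normalized random measure whose jump intensity satisfies the usual regularity conditions and has unbounded support. Convergence of the partition probabilities, on which the earlier proofs rest, follows as a corollary with an error bound.

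**Keywords:** Bayesian nonparametrics, normalized generalized gamma process, a priori truncation method, coupling, total variation distance.

## 1 Introduction

The aim of this note is an elementary proof of the result that justifies the ε-NGG process as an approximation of the normalized generalized gamma process. An NGG process is obtained by normalizing the infinitely many jumps of a Poisson process. To obtain a prior suited to blocked Gibbs sampling, Argiento et al. (2016a) retain only the jumps above a threshold ε. They also add one independent jump, so that there is always something to normalize. Their main distributional result, Proposition 3, says that the resulting measure converges in distribution to the NGG process as ε → 0, and to a point mass at a random location as ε → +∞. Argiento et al. (2016b) extend it to other homogeneous normalized random measures. (Numbering and descriptions of proofs refer to the preprint versions of these two papers.)

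Both proofs, which are the only ones we know, go through random partitions. The exchangeable partition probability function (eppf) of the truncated process is first computed as an integral. It is then shown to converge to the known eppf of the limit, using asymptotics of the integrand, Fatou's lemma and a lemma on lower limits. Finally, the weights are recovered as limiting block frequencies, and the limit in the sample size is interchanged with the limit in ε.

A different tradition compares a truncated series with the complete one on the same probability space. See Muliere and Tardella (1998) for the Dirichlet process, Ishwaran and James (2001) for stick-breaking priors, and Arbel et al. (2019) for almost sure total variation control of the Pitman–Yor process. Argiento et al. (2010) use an almost sure approximation in NGG mixtures, while Campbell et al. (2019) bound truncation errors for many representations of normalized random measures. The fact that a renormalized truncation lies at a total variation distance equal to the discarded weight appears, for instance, in Mena et al. (2026, proof of Proposition 1). In a related direction, Lee et al. (2019, Proposition 3.1) prove convergence in distribution for unnormalized measures with a deterministic number of independent identically distributed (iid) jumps.

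We take the pathwise comparison from this tradition and claim no novelty for it. What has to be added for the ε-NGG process is control of the extra jump, which is independent of the discarded mass and has a law depending on ε. We generate it by inverting the tail of the jump intensity, as in Ferguson and Klass (1972), with the same uniform variable for every ε. The extra jump and the discarded mass then both tend to zero, and one line of algebra proves the theorem. No partitions, special functions, Laplace functionals or interchange of limits are needed.

Section 2 fixes notation, and Section 3 contains the whole proof. Section 4 derives error bounds and convergence of the eppf from the same construction. Section 5 concludes, and the Appendix computes the order of the error in the NGG case.

## 2 Homogeneous normalized random measures

Let $P_0$ be a probability measure on a Borel set $\Theta\subset\mathbb{R}^m$. Let $\rho\ge 0$ be a measurable function on $(0,+\infty)$, with tail $\Lambda_t:=\int_t^{+\infty}\rho(s)\,ds$. We assume throughout that

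$$
\int_0^{+\infty}\min\{1,s\}\rho(s)\,ds<+\infty,\qquad \int_0^{+\infty}\rho(s)\,ds=+\infty,\qquad \Lambda_t>0\ \text{ for all } t>0. \tag{1}
$$

The first two conditions are the usual ones. The third is needed for the truncated process of Section 3 to be defined at every threshold. Under (1), the function $t\mapsto\Lambda_t$ is finite, continuous and non-increasing. It tends to $+\infty$ as $t\to0$ and to $0$ as $t\to+\infty$.

Let $\{(J_j,\tau_j)\}_{j\ge1}$ be the points of a Poisson process on $(0,+\infty)\times\Theta$ with mean measure $\rho(s)\,ds\,P_0(d\tau)$, and put

$$
\mu:=\sum_{j\ge1}J_j\delta_{\tau_j},\qquad T:=\sum_{j\ge1}J_j,\qquad P:=\frac{\mu}{T}. \tag{2}
$$

Here $0<T<+\infty$ almost surely. Indeed, the second condition in (1) gives infinitely many jumps. The first gives $\mathbb{E}\sum_j\min\{1,J_j\}<+\infty$, so finitely many jumps exceed 1 and the others are summable.

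The measure $P$ is a homogeneous normalized random measure with independent increments (Regazzini et al., 2003). It is the NGG$(\sigma,\kappa,\omega,P_0)$ process (see Lijoi et al., 2007) when

$$
\rho(s)=\frac{\kappa}{\Gamma(1-\sigma)}\,s^{-1-\sigma}\mathrm{e}^{-\omega s},\qquad \kappa>0,\quad 0\le\sigma<1,\quad \omega\ge0,\quad(\sigma,\omega)\ne(0,0). \tag{3}
$$

All these intensities satisfy (1). In the remaining boundary cases there is no NGG process: $\rho$ vanishes if $\kappa=0$ or $\sigma=1$, and otherwise $T=+\infty$ if $\sigma=\omega=0$.

For $\varepsilon>0$ define the probability density $\rho_\varepsilon(s):=\rho(s)\mathbb{I}_{(\varepsilon,+\infty)}(s)/\Lambda_\varepsilon$. We will use the standard description of a Poisson process on a set of finite mean measure (Kingman, 1993, Sections 2.2 and 2.4):

**(R)** The number $N_\varepsilon$ of points with $J_j>\varepsilon$ is Poisson with mean $\Lambda_\varepsilon$. Given $N_\varepsilon$, these points, listed in uniformly random order, are iid from $\rho_\varepsilon(s)\,ds\,P_0(d\tau)$.

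Convergence in distribution, $Q_\varepsilon\xrightarrow{d}Q$, of random probability measures means that $\mathbb{E}F(Q_\varepsilon)\to\mathbb{E}F(Q)$ for every bounded $F$ that is continuous for the weak topology. We write $d_{TV}(Q,Q'):=\sup_B|Q(B)-Q'(B)|$, with $B$ ranging over Borel sets. The supremum can be restricted to a countable generating algebra, so it is measurable.

## 3 Convergence of ε-NGG processes

We first recall the definition of Argiento et al. (2016a,b). Let $N$ be Poisson with mean $\Lambda_\varepsilon$. Independently of $N$, let $(J'_0,\tau'_0),(J'_1,\tau'_1),\dots$ be iid from $\rho_\varepsilon(s)\,ds\,P_0(d\tau)$. An *ε-approximation* of $P$ is a random probability measure with the law of

$$
\frac{\sum_{j=0}^{N}J'_j\delta_{\tau'_j}}{\sum_{j=0}^{N}J'_j}. \tag{4}
$$

For the intensity (3), this is the ε-NGG$(\sigma,\kappa,\omega,P_0)$ process.

**Proposition 1.** *Let $\rho$ satisfy (1), as every NGG intensity (3) does. Let $P$ be as in (2), and let $P_\varepsilon$ be an ε-approximation of $P$ for each $\varepsilon>0$. Then*

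$$
P_\varepsilon\xrightarrow{d}P\ \text{ as }\varepsilon\to0,\qquad P_\varepsilon\xrightarrow{d}\delta_{\tau_0}\ \text{ as }\varepsilon\to+\infty,
$$

*where $\tau_0\sim P_0$. In fact, these measures can be constructed on one probability space so that, almost surely, $d_{TV}(P_\varepsilon,P)\to0$ as $\varepsilon\to0$, and $P_\varepsilon=\delta_{\tau_0}$ for all $\varepsilon\ge T$.*

*Proof.* Take the Poisson process of Section 2, a location $\tau_0\sim P_0$ and a variable $V$ uniform on $(0,1)$, all independent. Define

$$
J_0^\varepsilon:=\min\{t>0:\Lambda_t\le V\Lambda_\varepsilon\},\qquad\text{so that}\qquad J_0^\varepsilon>t\iff V<\Lambda_t/\Lambda_\varepsilon. \tag{5}
$$

Then $\mathbb{P}(J_0^\varepsilon>t)=\min\{1,\Lambda_t/\Lambda_\varepsilon\}$, that is, $J_0^\varepsilon$ has density $\rho_\varepsilon$. Let $r_\varepsilon:=\sum_{j\ge1:\,J_j\le\varepsilon}J_j\delta_{\tau_j}$ collect the small jumps of $\mu$, and let $R_\varepsilon:=r_\varepsilon(\Theta)$. By (R), the measure

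$$
P_\varepsilon:=\frac{\mu-r_\varepsilon+J_0^\varepsilon\delta_{\tau_0}}{T_\varepsilon},\qquad T_\varepsilon:=T-R_\varepsilon+J_0^\varepsilon, \tag{6}
$$

has the law of (4).

Now fix an outcome with $0<T<+\infty$. If $\varepsilon\ge T$, no jump of $\mu$ exceeds $\varepsilon$, so $r_\varepsilon=\mu$ and $P_\varepsilon=\delta_{\tau_0}$.

Let $\varepsilon\to0$. Then $R_\varepsilon\to0$, because $\sum_jJ_j$ is a convergent series of positive terms. Also $J_0^\varepsilon\to0$ by (5), because $V>0$ and $\Lambda_t/\Lambda_\varepsilon\to0$ for every $t>0$. Hence $T_\varepsilon\to T>0$. Substituting $\mu=TP$ in (6) gives, for every Borel set $B$,

$$
T_\varepsilon\big(P_\varepsilon(B)-P(B)\big)=J_0^\varepsilon\big(\delta_{\tau_0}(B)-P(B)\big)+\big(R_\varepsilon P(B)-r_\varepsilon(B)\big).
$$

Both $R_\varepsilon P(B)$ and $r_\varepsilon(B)$ lie in $[0,R_\varepsilon]$, and therefore

$$
d_{TV}(P_\varepsilon,P)\le\frac{J_0^\varepsilon+R_\varepsilon}{T_\varepsilon}\longrightarrow0 .
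$$

Convergence in total variation implies weak convergence, so both limits in distribution follow by bounded convergence applied to $F(P_\varepsilon)$. □

This proves Proposition 3 of Argiento et al. (2016a) in full. The reason given for the limit $\varepsilon\to+\infty$, namely that only the extra atom survives, is the one in Argiento et al. (2016b). The simplification concerns the limit $\varepsilon\to0$.

## 4 Error bounds for ε-NGG processes and their mixtures

The results of this section are by-products and play no part in the proof above. We keep the construction (6) and set $D_\varepsilon:=\mathbb{E}\,d_{TV}(P_\varepsilon,P)$. By Proposition 1 and bounded convergence, $D_\varepsilon\to0$ as $\varepsilon\to0$. The next proposition separates the cost of adding an atom from the cost of discarding the small jumps.

**Proposition 2.** *Under (1), the measures (2) and (6) satisfy, almost surely,*

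$$
d_{TV}(P_\varepsilon,P)\le\max\left\{\frac{J_0^\varepsilon}{T_\varepsilon},\frac{R_\varepsilon}{T}\right\}, \tag{7}
$$

*with equality if $P_0$ is non-atomic. Moreover,*

$$
a_\varepsilon:=\mathbb{E}\left(\frac{J_0^\varepsilon}{T_\varepsilon}\right)=\frac{1-\mathrm{e}^{-\Lambda_\varepsilon}}{\Lambda_\varepsilon},\qquad
b_\varepsilon:=\mathbb{E}\left(\frac{R_\varepsilon}{T}\right)=\int_0^\varepsilon\mathbb{E}\left(\frac{s}{T+s}\right)\rho(s)\,ds. \tag{8}
$$

*Consequently $D_\varepsilon\le a_\varepsilon+b_\varepsilon$, and $D_\varepsilon\ge\max\{a_\varepsilon,b_\varepsilon\}$ if $P_0$ is non-atomic.*

*Proof.* Both $P$ and $P_\varepsilon$ dominate the measure $(\mu-r_\varepsilon)/\max\{T,T_\varepsilon\}$. Subtracting it from each leaves two non-negative measures with the same total mass,

$$
1-\frac{T-R_\varepsilon}{\max\{T,T_\varepsilon\}}=\max\left\{\frac{J_0^\varepsilon}{T_\varepsilon},\frac{R_\varepsilon}{T}\right\}.
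$$

This gives (7). If $P_0$ is non-atomic, all locations are almost surely distinct. The sets $B=\{\tau_0\}$ and $B=\{\tau_j:j\ge1,\ J_j\le\varepsilon\}$ then give the two values in the maximum, so equality holds.

Given $N_\varepsilon$, the variable $T_\varepsilon$ is a sum of $N_\varepsilon+1$ iid jumps, one of which is $J_0^\varepsilon$. By symmetry,

$$
a_\varepsilon=\mathbb{E}\left(\frac1{N_\varepsilon+1}\right)=\mathrm{e}^{-\Lambda_\varepsilon}\sum_{k\ge0}\frac{\Lambda_\varepsilon^k}{(k+1)!}=\frac{1-\mathrm{e}^{-\Lambda_\varepsilon}}{\Lambda_\varepsilon}.
$$

Finally, the Mecke equation (Last and Penrose, 2017, Theorem 4.1) gives, for measurable $g\ge0$,

$$
\mathbb{E}\sum_{j\ge1}g(J_j,T)=\int_0^{+\infty}\mathbb{E}\,g(s,T+s)\,\rho(s)\,ds .
$$

The choice $g(s,t)=\mathbb{I}_{(0,\varepsilon]}(s)\,s/t$ yields $b_\varepsilon$. □

Consider now a mixture with kernel density $f$ and random mixing measure $Q$:

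$$
X_i\mid\theta_i\overset{\text{ind}}{\sim}f(\cdot\,;\theta_i),\qquad\theta_1,\dots,\theta_n\mid Q\overset{\text{iid}}{\sim}Q.
$$

Let $\mathcal{L}_\varepsilon$ and $\mathcal{L}_0$ be the laws of $(\theta_1,\dots,\theta_n,X_1,\dots,X_n)$ when $Q=P_\varepsilon$ and $Q=P$, respectively. For non-atomic $P_0$, let $p_\varepsilon$ and $p_0$ be the corresponding eppfs. Their value at $(n_1,\dots,n_k)$ is the probability that the ties among the $\theta_i$ induce a given partition with those block sizes.

**Corollary 1.** *Under (1), $d_{TV}(\mathcal{L}_\varepsilon,\mathcal{L}_0)\le nD_\varepsilon$. In particular, if $P_0$ is non-atomic and $n_1,\dots,n_k$ are positive integers with sum $n$, then*

$$
|p_\varepsilon(n_1,\dots,n_k)-p_0(n_1,\dots,n_k)|\le nD_\varepsilon\longrightarrow0\quad\text{as }\varepsilon\to0.
$$

*Proof.* Replacing one factor at a time gives $d_{TV}(P_\varepsilon^{\otimes n},P^{\otimes n})\le n\,d_{TV}(P_\varepsilon,P)$. Taking expectations, the two laws of $(\theta_1,\dots,\theta_n)$ are within $nD_\varepsilon$ of each other. The $X_i$ are then generated by the same Markov kernel in both models, which cannot increase the distance. The last claim follows by considering the event that the $\theta_i$ induce a given partition. □

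This recovers Proposition 2 of Argiento et al. (2016a) without a formula for either eppf. Bounds of this type on marginal laws go back to Ishwaran and James (2001).

## 5 Conclusions

Before normalization, the ε-NGG process differs from the NGG process by the removal of the small jumps and the addition of one atom. Both changes have vanishing mass as ε → 0, and this is all that the convergence theorem requires. Each of the two usual regularity conditions controls one change: summability of the jumps controls the removed mass, and infinite total intensity controls the added mass.

The construction also shows which change matters more. For an NGG process with non-atomic $P_0$, the Appendix shows that $D_\varepsilon$ has order $\varepsilon^{\min\{\sigma,1-\sigma\}}$ if $0<\sigma<1$, and order $1/\log(1/\varepsilon)$ if $\sigma=0$. In expectation, the extra atom dominates when $\sigma<1/2$ and the discarded jumps dominate when $\sigma>1/2$. These orders are exact for the coupling (6). We do not claim that this coupling is optimal, so for distances between laws they are only upper bounds.

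## APPENDIX: DETAILS ON THE ORDER OF THE ERROR

Let $\rho$ be as in (3), put $c:=\kappa/\Gamma(1-\sigma)$, and let $\varepsilon\to0$. Here $\sim$ means that the ratio tends to one. By (8), $a_\varepsilon\sim1/\Lambda_\varepsilon$.

1. Suppose $0<\sigma<1$. L'Hôpital's rule gives $\Lambda_\varepsilon\sim c\,\varepsilon^{-\sigma}/\sigma$, so $a_\varepsilon\sim\sigma\varepsilon^\sigma/c$. By Campbell's formula (Kingman, 1993, Section 3.2),

   $$
   \mathbb{E}(\mathrm{e}^{-uT})=\exp\left\{-\int_0^{+\infty}(1-\mathrm{e}^{-us})\rho(s)\,ds\right\}=\exp\left\{-\frac{\kappa}{\sigma}\big((\omega+u)^\sigma-\omega^\sigma\big)\right\}.
   $$

   Hence $\mathbb{E}(1/T)=\int_0^{+\infty}\mathbb{E}(\mathrm{e}^{-uT})\,du$ is finite. Since $\mathbb{E}(1/(T+s))\uparrow\mathbb{E}(1/T)$ as $s\downarrow0$, formula (8) gives

   $$
   b_\varepsilon\sim\frac{c\,\mathbb{E}(1/T)}{1-\sigma}\,\varepsilon^{1-\sigma}.
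   $$

   By Proposition 2, $D_\varepsilon=O(\varepsilon^{\min\{\sigma,1-\sigma\}})$, and this order is exact if $P_0$ is non-atomic.

2. Suppose $\sigma=0$, so that $\omega>0$. Then $\Lambda_\varepsilon\sim\kappa\log(1/\varepsilon)$, and $T$ is gamma distributed with shape $\kappa$ and rate $\omega$. Fix $0<q<\min\{1,\kappa\}$, so that $\mathbb{E}(T^{-q})$ is finite. Using $T+s\ge T^qs^{1-q}$ and $s\rho(s)\le\kappa$ in (8), we get

   $$
   b_\varepsilon\le\frac{\kappa\,\mathbb{E}(T^{-q})}{q}\,\varepsilon^q=o(a_\varepsilon).
   $$

   By Proposition 2, $D_\varepsilon=O(1/\log(1/\varepsilon))$, and $D_\varepsilon\sim1/(\kappa\log(1/\varepsilon))$ if $P_0$ is non-atomic.

## References

Arbel, J., De Blasi, P., and Prünster, I. (2019). "Stochastic approximations to the Pitman–Yor process." *Bayesian Analysis*, 14, 1201–1219.

Argiento, R., Bianchini, I., and Guglielmi, A. (2016a). "A blocked Gibbs sampler for NGG-mixture models via a priori truncation." *Statistics and Computing*, 26, 641–661.

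— (2016b). "Posterior sampling from ε-approximation of normalized completely random measure mixtures." *Electronic Journal of Statistics*, 10, 3516–3547. Preprint version: arXiv:1507.04528.

Argiento, R., Guglielmi, A., and Pievatolo, A. (2010). "Bayesian density estimation and model selection using nonparametric hierarchical mixtures." *Computational Statistics and Data Analysis*, 54, 816–832.

Campbell, T., Huggins, J. H., How, J. P., and Broderick, T. (2019). "Truncated random measures." *Bernoulli*, 25, 1256–1288.

Ferguson, T. S. and Klass, M. J. (1972). "A representation of independent increment processes without Gaussian components." *Annals of Mathematical Statistics*, 43, 1634–1643.

Ishwaran, H. and James, L. F. (2001). "Gibbs sampling methods for stick-breaking priors." *Journal of the American Statistical Association*, 96, 161–173.

Kingman, J. F. C. (1993). *Poisson Processes*. Oxford University Press.

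Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, J., Miscouridou, X., and Caron, F. (2019). "A unified construction for series representations and finite approximations of completely random measures." arXiv:1905.10733.

Lijoi, A., Mena, R. H., and Prünster, I. (2007). "Controlling the reinforcement in Bayesian nonparametric mixture models." *Journal of the Royal Statistical Society B*, 69, 715–740.

Mena, R. H., Merkatas, C., Nicoleris, T., and Rodríguez, C. E. (2026). "Exact two-stage finite-mixture representations for species sampling processes." arXiv:2512.24414.

Muliere, P. and Tardella, L. (1998). "Approximating distributions of random functionals of Ferguson-Dirichlet priors." *Canadian Journal of Statistics*, 26, 283–297.

Regazzini, E., Lijoi, A., and Prünster, I. (2003). "Distributional results for means of normalized random measures with independent increments." *Annals of Statistics*, 31, 560–585.
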